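\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vB}{\bm{B}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vJ}{\bm{J}}
\newcommand{\vx}{\bm{x}}

\title{Elementary Theory of Nonlinear On-line Learning\\ from Ensemble Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the results of Utsumi, Miyoshi and Okada on a perceptron trained on-line by several imperfect teachers. For Hebbian learning, one identity shows that the student is exactly an isotropic Gaussian vector plus a combination of the teachers. The whole learning curve then follows from the law of large numbers, with no differential equation and no self-averaging hypothesis. For perceptron learning, the same identity reduces the dynamics to two equations, however many teachers there are. From these we prove the properties previously found numerically. The student ends at the error of a single teacher, but at small learning rates it first passes through a unique lower minimum. This minimum improves with a smaller learning rate, more teachers, and more diverse teachers.
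\end{abstract}

\noindent\textbf{Keywords:} on-line learning, ensemble teachers, Hebbian learning, perceptron learning, generalization error

\section{Introduction}
In supervised learning, a student tries to recover a rule from examples labeled by a teacher. The learning is called on-line when each example serves for a single update. For high-dimensional inputs, the usual analysis follows a few overlaps between the student and the teacher by means of differential equations \cite{Saad}.

Miyoshi and Okada \cite{MO} asked what happens when the true teacher is hidden and the labels come from $K$ imperfect copies of it, the ensemble teachers. They solved the linear case. Utsumi, Miyoshi and Okada \cite{UMO} treated perceptrons with sign outputs. Assuming self-averaging, they wrote $K+2$ differential equations and evaluated four averages over correlated Gaussian variables for each learning rule. For Hebbian learning they integrated the equations and obtained their main analytical result, the learning curve in eqs.~(\ref{eq:hebbsol}) and (\ref{eq:main}) below. For perceptron learning they solved the equations numerically and observed a transient minimum of the error. Later studies of moving teachers \cite{HH} and of a rule with a margin \cite{HM} use the same method. They note that a stationary perceptron student has the error of one teacher, and they treat the transient numerically.

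For a single teacher, it is well known that Hebbian learning can be solved by summing the updates. The learning curve goes back to Vallet \cite{Vallet}, and the familiar signal-to-noise derivation splits each example into parts parallel and perpendicular to the teacher; see the review \cite{WRB}. Rae, Sollich and Coolen \cite{RSC} treated noisy teachers and repeated examples by averaging a double sum over pairs of updates. These are the arguments closest to ours, and we borrow both the summation and the splitting from them.

With several teachers, however, the axis of the splitting changes from step to step. We remove this dependence by adding the original parallel component of the input back to the perpendicular part. The resulting noise is exactly isotropic, whichever teacher gave the label. The complete Hebbian proof, in \S\ref{sec:identity} and \S\ref{sec:hebb}, consists of this identity and the law of large numbers. It needs no pair correlations, and its only integral is the mean absolute value of a Gaussian variable.

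The identity also gives the perceptron equations of ref.~\cite{UMO}, which we reduce to two (\S\ref{sec:perc}). We then prove the properties that were read from numerical solutions there: the steady value, the non-monotonic behavior, and the dependence of the minimum on the parameters (\S\ref{sec:results}). This last part and the justification of self-averaging in Appendix~\ref{app:sa} have no counterpart among the derivations of ref.~\cite{UMO}, and the Hebbian proof does not use them.

\section{Model}
The true teacher $\vA$, the ensemble teachers $\vB_1,\dots,\vB_K$ and the student $\vJ$ are vectors in $\mathbb{R}^N$. Each answers an input $\vx$ with the sign of its inner product with $\vx$. Only the directions of the teachers matter, so we normalize $\|\vA\|=\|\vB_k\|=\sqrt N$. Their direction cosines are
\begin{equation}
R_{Bk}=\vA\cdot\vB_k/N,\qquad q_{kk'}=\vB_k\cdot\vB_{k'}/N .
\end{equation}
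We let $N\to\infty$ with $K$ fixed. We assume only that these cosines converge, and use the same symbols for their limits. Random teachers, such as the sign-flipped copies of a Gaussian $\vA$ in ref.~\cite{UMO}, are covered by conditioning on them. With the mean teacher $\bar\vB=K^{-1}\sum_k\vB_k$, put
\begin{equation}
\bar R=\frac{\vA\cdot\bar\vB}{N}=\frac1K\sum_kR_{Bk},\quad
s_k=\frac{\vB_k\cdot\bar\vB}{N}=\frac1K\sum_{k'}q_{kk'},\quad
s=\frac{\|\bar\vB\|^2}{N}=\frac1K\sum_ks_k .
\end{equation}
The Cauchy--Schwarz inequality gives $|\bar R|,|s_k|\le\sqrt s\le1$.

The initial student $\vJ^0\sim{\cal N}(0,I)$ and the inputs $\vx^m\sim{\cal N}(0,I/N)$ are independent of each other and of the teachers. At step $m$, teacher $k_m$ supplies the label. The indices $k_m$ either run through $1,\dots,K$ in turn or are drawn uniformly, independently of everything else. With $v^m=\vB_{k_m}\cdot\vx^m$, $u^m=\vJ^m\cdot\vx^m$ and a learning rate $\eta>0$, the update is
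\begin{equation}
\vJ^{m+1}=\vJ^m+f^m\vx^m,\qquad
f^m=\begin{cases}
\eta\sgn v^m &\text{(Hebbian learning)},\\[2pt]
\frac{\eta}{2}(\sgn v^m-\sgn u^m)&\text{(perceptron learning)}.
\end{cases}
\label{eq:update}
\end{equation}
The second line is the classical error-correction form of the perceptron rule: it equals $\eta\sgn v^m$ after a disagreement and zero otherwise.

We observe the order parameters
\begin{equation}
l=\frac{\|\vJ\|}{\sqrt N},\qquad
r_J=\frac{\vA\cdot\vJ}{N},\qquad
r_{BkJ}=\frac{\vB_k\cdot\vJ}{N},\qquad
R_J=\frac{r_J}{l}
\end{equation}
at step $m=\lfloor Nt\rfloor$. Limits of random quantities are in probability, and $t\to\infty$ is taken after $N\to\infty$. We write $\langle\cdot\rangle$ for a mean and set $\kappa=\eta/\sqrt{2\pi}$.

\section{Theory}
\subsection{Generalization error}\label{sec:eg}
Project the input onto a plane containing two weight vectors. The direction of the projection is uniform, so the two outputs differ with probability equal to the angle between the vectors divided by $\pi$. In particular, the probability that the student disagrees with the true teacher is given by the standard formula
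\begin{equation}
\epsilon_g=\frac1\pi\arccos R_J .
\label{eq:eg}
\end{equation}

\subsection{Decomposition of an example}\label{sec:identity}
Let $\|\vB\|=\sqrt N$ and $v=\vB\cdot\vx\sim{\cal N}(0,1)$, and write $\vx=v\vB/N+\vx_\perp$. The vector $\vx_\perp$ is symmetric and independent of $v$. Hence $\tilde\vx=v\vB/N+(\sgn v)\vx_\perp$ has the same distribution as $\vx$. That is,
\begin{equation}
(\sgn v)\,\vx=\tilde\vx+(|v|-v)\frac{\vB}{N},\qquad
\tilde\vx\sim{\cal N}(0,I/N),\qquad
\langle|v|-v\rangle=\sqrt{\frac2\pi}.
\label{eq:id}
\end{equation}

\subsection{Hebbian learning}\label{sec:hebb}
Condition on the sequence $(k_m)$. Almost surely, each teacher has limiting frequency $1/K$ in it. Summing eq.~(\ref{eq:id}) over the updates gives
\begin{equation}
\vJ^m=\vG+\sum_{k=1}^Kc_k\vB_k,\qquad
\vG=\vJ^0+\eta\sum_{j<m}\tilde\vx^j,\qquad
c_k=\frac{\eta}{N}\sum_{j<m,\ k_j=k}(|v^j|-v^j).
\label{eq:sum}
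\end{equation}
As a sum of independent isotropic Gaussian vectors, $\vG$ has independent ${\cal N}(0,1+\eta^2m/N)$ components. The law of large numbers therefore gives
\begin{equation}
\|\vG\|^2/N\to1+\eta^2t,\qquad c_k\to2\kappa t/K .
\end{equation}
Also, $\vG\cdot\vA/N$ and $\vG\cdot\vB_k/N$ tend to zero, having mean zero and variance $O(1/N)$. No independence between $\vG$ and the $c_k$ is needed. Taking inner products in eq.~(\ref{eq:sum}), we obtain the limits
\begin{equation}
r_J=2\kappa t\bar R,\qquad r_{BkJ}=2\kappa ts_k,\qquad
l^2=1+\eta^2t+4\kappa^2t^2s .
\label{eq:hebbsol}
\end{equation}
Thus, for every ensemble, either order of presentation and every $t>0$,
\begin{equation}
R_J=\frac{\bar R}{\sqrt{s+\dfrac\pi2\left(\dfrac1{\eta^2t^2}+\dfrac1t\right)}} .
\label{eq:main}
\end{equation}
This completes the proof of the Hebbian solution of ref.~\cite{UMO}.

\subsection{Perceptron learning}\label{sec:perc}
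By eq.~(\ref{eq:update}), a perceptron update is half the difference of two Hebbian updates, one for $\vB_k$ and one for $\vJ/l$. Given $\vJ$ and $k$, eq.~(\ref{eq:id}) and \S\ref{sec:eg} yield
\begin{equation}
\langle f\vx\rangle=\frac\kappa N\left(\vB_k-\frac{\vJ}{l}\right),\qquad
\langle f^2\rangle=2\kappa^2\arccos\frac{r_{BkJ}}{l}.
\label{eq:mean}
\end{equation}
Let $X=(r_J,r_{B1J},\dots,r_{BKJ},l^2)$. One step changes $l^2$ by $(2f\vJ\cdot\vx+f^2\|\vx\|^2)/N$, and $\langle(\|\vx\|^2-1)^2\rangle=2/N$. Hence the mean increment of $X$ is $F_k(X)/N+o(1/N)$, where
\begin{equation}
F_k(X)=\kappa\left(R_{Bk}-\frac{r_J}{l},\ \Bigl(q_{kk'}-\frac{r_{Bk'J}}{l}\Bigr)_{k'=1}^K,\
2(r_{BkJ}-l)+2\kappa\arccos\frac{r_{BkJ}}{l}\right).
\label{eq:F}
\end{equation}
The equations of ref.~\cite{UMO} are $dX/dt=F(X)$ with $F=K^{-1}\sum_kF_k$ and $X(0)=(0,\dots,0,1)$. All the overlaps obey the same linear equation, up to a constant factor in the source term. The solution is therefore $r_J=\bar R\alpha$ and $r_{BkJ}=s_k\alpha$, where
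\begin{equation}
\frac{d\alpha}{dt}=\kappa\left(1-\frac\alpha l\right),\qquad
\frac{dl}{dt}=\frac\kappa K\sum_k\left(\rho_k-1+\frac\kappa l\arccos\rho_k\right),\qquad
\rho_k=\frac{s_k\alpha}{l},
\label{eq:two}
\end{equation}
with $\alpha(0)=0$ and $l(0)=1$.

These equations are smooth in the region $l>\sqrt s\,|\alpha|$, in which $|\rho_k|<1$. Since $\arccos\rho\ge1-\rho$, we have $dl/dt\ge0$ whenever $l\le\kappa$. Together with direct differentiation, this gives
\begin{equation}
\min(1,\kappa^2)\le l^2\le1+2\pi\kappa^2t,\qquad
\frac{d}{dt}(l^2-s\alpha^2)\ge-\frac{2\kappa}{l}(l^2-s\alpha^2).
\label{eq:bounds}
\end{equation}
Moreover, $0\le\alpha\le\kappa t$. Thus the solution exists and stays in that region for all $t$. The order parameters of the actual student converge to it uniformly on bounded time intervals, as proved in Appendix~\ref{app:sa}.

\section{Results and Discussion}\label{sec:results}
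As in ref.~\cite{UMO}, we now take $R_{Bk}=R_B>0$ and $q_{kk'}=q$ for $k\ne k'$. Then $\bar R=R_B$ and
\begin{equation}
s_k=s=q+\frac{1-q}{K}\ge R_B^2 .
\end{equation}
For both rules, $K$ and $q$ act only through $s$. Adding teachers lowers $s$ if $q<1$, and making them more diverse lowers $s$ if $K>1$. We keep $R_B$ fixed in all comparisons.

For Hebbian learning, eqs.~(\ref{eq:eg}) and (\ref{eq:main}) show that $\epsilon_g$ decreases strictly in $t$ and in $\eta$, and increases strictly in $s$. Its steady value is
\begin{equation}
\epsilon_H=\frac1\pi\arccos\frac{R_B}{\sqrt s},
\end{equation}
whatever the learning rate. Independently generated teachers have $q=R_B^2$ (Appendix~\ref{app:q}), and then $\epsilon_H\to0$ as $K\to\infty$.

For perceptron learning, let $\epsilon_B=\pi^{-1}\arccos R_B$ be the error of one ensemble teacher, and let $\epsilon_{\min}=\inf_t\epsilon_g$. We prove three properties.
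\begin{itemize}
\item[(P1)] The error tends to $\epsilon_B$ for all $\eta$, $K$ and $q$. Either it decreases at all times, or it decreases to a unique minimum below $\epsilon_B$ and increases afterward.
\item[(P2)] $\epsilon_{\min}$ is nondecreasing in $\eta$ and in $s$. When $\epsilon_{\min}<\epsilon_B$, lowering either parameter lowers it strictly.
\item[(P3)] $\epsilon_{\min}\to\epsilon_H$ as $\eta\to0$. In particular, if $s<1$, the error is non-monotonic for all sufficiently small $\eta$.
\end{itemize}

Put $z=\alpha/l=R_J/R_B$, $p=\kappa/l$, $\rho=sz$ and $\theta=\arccos\rho$. Define a new time by $d\tau=p\,dt$; it ranges over $[0,\infty)$ by eq.~(\ref{eq:bounds}). With a dot for $d/d\tau$, eq.~(\ref{eq:two}) becomes
\begin{equation}
\dot z=1-z+zg,\qquad \dot p=pg,\qquad g=1-\rho-p\theta,\qquad z(0)=0,\quad p(0)=\kappa .
\label{eq:zp}
\end{equation}
We know that $z<1/\sqrt s$. Also $z>0$ for $\tau>0$, because $\dot z=1$ at $z=0$. Hence $0<\theta\le\pi/2$.

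The useful variable is $Q=p\theta/(1-\rho)$, the ratio of the term that lengthens the student to the term that shortens it. It satisfies $Q(0)=\pi\kappa/2$ and
\begin{equation}
g=(1-\rho)(1-Q),\qquad
\frac{\dot Q}{Q}=g+s\varphi(\rho)\dot z,\qquad
\varphi(\rho)=\frac{1}{1-\rho}\left(1-\frac{\tan(\theta/2)}{\theta}\right).
\label{eq:Q}
\end{equation}
By convexity, $\tan(\theta/2)/\theta$ increases on $(0,\pi/2]$, up to the value $2/\pi<3/4$. Therefore,
\begin{equation}
\varphi'(\rho)\ge0,\qquad \varphi(\rho)>\frac{1}{4(1-\rho)} .
\label{eq:phi}
\end{equation}

\paragraph{Proof of (P1).}
At a zero of $\dot z$ we have $zg=z-1$, and so
\begin{equation}
\ddot z=-z\theta\dot p=p\theta(1-z).
\label{eq:zdd}
\end{equation}
A point with $z=1$ and $g=0$ is an equilibrium, which cannot be reached in finite time. Since $z$ rises at first, the first zero of $\dot z$, if there is one, has $\ddot z\le0$. It therefore lies in the region $\{z>1,\ Q<1\}$. The solution cannot leave this region: on the side $z=1$ we have $\dot z=g>0$, on the side $Q=1$ we have $\dot Q=s\varphi(\rho)(1-z)<0$, and the corner is the equilibrium. By eq.~(\ref{eq:zdd}), every zero of $\dot z$ in the region is a strict maximum of $z$, so there is no second zero.

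Consequently $z$ has a limit $z_\infty\le1/\sqrt s$. If $sz_\infty=1$, then $s=z_\infty=1$. Otherwise, the linear equation $\dot l=\kappa\theta-(1-\rho)l$ has coefficients with positive limits, so $l\to\kappa\theta_\infty/(1-\rho_\infty)$. Thus $g\to0$ and $\dot z\to1-z_\infty$. Because $z$ is bounded, $z_\infty=1$. \hfill$\square$

\paragraph{Proof of (P2).}
Let $z^*=\sup z\ge1$, so that $\epsilon_{\min}=\pi^{-1}\arccos(R_Bz^*)$. While $z$ rises, we may use it as the independent variable on $[0,z^*)$:
\begin{equation}
\frac{d\log Q}{dz}=H(z,Q,s)=\frac{g}{1-z+zg}+s\varphi(sz),\qquad g=(1-sz)(1-Q).
\end{equation}
Set $a=1-z$ and $b=zg$. Wherever $\dot z=a+b>0$, the inequality $ab\le(a+b)^2/4$ and eq.~(\ref{eq:phi}) give
\begin{equation}
\frac{\partial H}{\partial s}=\varphi(\rho)+\rho\varphi'(\rho)-\frac{1}{1-\rho}\,\frac{ab}{(a+b)^2}>0 .
\label{eq:Hs}
\end{equation}

Compare two students with $\eta_1\le\eta_2$ and $s_1\le s_2$; in this proof the subscripts label the students. Initially $Q_1\le Q_2$, and this order persists at equal $z$ while both rise. For $s_1=s_2$ this follows from uniqueness. For $s_1<s_2$, eq.~(\ref{eq:Hs}) shows that $\log(Q_2/Q_1)$ has a positive derivative at each of its zeros. The inequality applies on all of $[s_1,s_2]$ there, because $a+b$ is affine in $s$ and positive at both ends.

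Suppose that $z_1^*<z_2^*$. Then $z_2^*>1$, so $s_1\le s_2<1$. As $z\uparrow z_1^*$ we have $\dot z_1\to0$, either at the turning point or by the last step of the proof of (P1). Hence $g_1\to(z_1^*-1)/z_1^*\ge0$, and the limiting values at $z=z_1^*$ satisfy
\begin{equation}
g_2=(1-s_2z)(1-Q_2)\le(1-s_2z)(1-Q_1)\le(1-s_1z)(1-Q_1)=g_1 .
\label{eq:gg}
\end{equation}
Thus $\dot z_2\le0$ at a point where the second student is still rising, a contradiction. Therefore $z_1^*\ge z_2^*$.

If $z_1^*=z_2^*>1$, then $g_1=g_2>0$ at the turning point. Equality in eq.~(\ref{eq:gg}) forces $s_1=s_2$ and $Q_1=Q_2$. The two orbits of eq.~(\ref{eq:zp}) then coincide, and following them back to $z=0$ gives $\eta_1=\eta_2$. \hfill$\square$

\paragraph{Proof of (P3).}
Equation (\ref{eq:zp}) is smooth also at $p=0$. There it reads $\dot z=1-sz^2$, with solution $z=\tanh(\sqrt s\,\tau)/\sqrt s$. Continuous dependence on $p(0)=\kappa$ gives $\liminf_{\eta\to0}z^*\ge\tanh(\sqrt s\,\tau)/\sqrt s$ for every $\tau$. Since $z^*\le1/\sqrt s$, it follows that $z^*\to1/\sqrt s$. \hfill$\square$

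\medskip
The restriction to small $\eta$, which was also observed in ref.~\cite{UMO}, is necessary. If $\eta>\sqrt{8/\pi}$, then $Q(0)>1$. While $z<1$, eq.~(\ref{eq:Q}) gives $\dot Q>0$ at $Q=1$, so $Q$ remains above one. On arrival at $z=1$ we would have $\dot z=g\le0$, whereas $\dot z$ can first vanish only above $z=1$. Hence $z$ stays below one, and the error is monotonic.

In the linear model, larger and more diverse ensembles improve the steady error for $\eta<1$ and worsen it for $\eta>1$ \cite{MO}. Neither nonlinear rule has such a reversal. At every learning rate, lowering $s$ improves the steady Hebbian error and leaves the steady perceptron error unchanged.

\section{Conclusion}
We have written a labeled Gaussian example as isotropic noise plus a multiple of the teacher that labeled it. Summing this identity has given the Hebbian learning curve for an arbitrary ensemble. Averaging it has given the perceptron dynamics, which involve only two variables. For uniform ensembles, we have proved that the perceptron student has at most one minimum of the error and ends at the level of a single teacher. The minimum improves as the learning rate decreases and as the ensemble becomes larger or more diverse, and it approaches the steady Hebbian error as the learning rate tends to zero.

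\appendix
\section{Self-averaging in perceptron learning}\label{app:sa}
We use the standard combination of Doob's and Gronwall's inequalities \cite{DN}; see refs.~\cite{RU,Goldt} for earlier proofs of self-averaging in on-line learning. Let $X^m$ be the order parameters at step $m$, and let $X(t)$ be the solution found in \S\ref{sec:perc}.

Fix $T>0$. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $X([0,T])$ lies in the open set $\{l^2>\max_kr_{BkJ}^2\}$. On this neighborhood the $F_k$ are bounded and have a common Lipschitz constant $L$. Let $\nu$ be the smaller of $\lfloor NT\rfloor$ and the first $m$ with $|X^m-X(m/N)|>\delta$. For $m\le\nu$, define $e^m$ by
\begin{equation}
X^m=X^0+\frac1N\sum_{j<m}F(X^j)+e^m .
\end{equation}
For $j<\nu$, the increment $\Delta^j=X^{j+1}-X^j$ has conditional second moment $O(N^{-2})$, since $|f|\le\eta$ and $l$ is bounded. Up to a uniform $o(1/N)$, its conditional mean is $F(X^j)/N$ for random presentation and $F_{k_j}(X^j)/N$ for presentation in turn. The martingale part of $e^m$ thus has maximum $O(N^{-1/2})$ in $L^2$ by Doob's inequality, and the $o(1/N)$ terms sum to $o(1)$.

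For presentation in turn, $e^m$ also contains $N^{-1}\sum_{j<m}(F_{k_j}-F)(X^j)$. The sum over a complete round of $K$ steps would vanish if $X^j$ were constant during that round. This term is therefore bounded by $2LKN^{-1}\sum_{j<\nu}|\Delta^j|+O(1/N)$, whose mean is $O(1/N)$.

In both cases $\max_{m\le\nu}|e^m|\to0$. Also $X^0\to X(0)$, by eq.~(\ref{eq:hebbsol}) at $t=0$. The discrete Gronwall inequality gives
\begin{equation}
\max_{m\le\nu}|X^m-X(m/N)|\le \exp(LT)\Bigl(|X^0-X(0)|+\max_{m\le\nu}|e^m|+O(1/N)\Bigr)\to0 .
\end{equation}
In particular, $\nu=\lfloor NT\rfloor$ with probability tending to one, which proves uniform convergence on $[0,T]$.

\section{Independently generated teachers}\label{app:q}
We recall why independent teachers have $q=R_B^2$, as noted in ref.~\cite{UMO}. Before normalization, let $\vA\sim{\cal N}(0,I)$ and $B_{ki}=\sigma_{ki}A_i$, where the signs $\sigma_{ki}$ have mean $R_B$ and are independent of each other and of $\vA$. For $k\ne k'$, the law of large numbers gives
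\begin{equation}
R_{Bk}=\frac{\sum_i\sigma_{ki}A_i^2}{\sum_iA_i^2}\to R_B,\qquad
q_{kk'}=\frac{\sum_i\sigma_{ki}\sigma_{k'i}A_i^2}{\sum_iA_i^2}\to R_B^2 .
\end{equation}
The same holds for teachers drawn independently and uniformly among the directions with cosine $R_B$ to $\vA$. In that case $q_{kk'}-R_B^2$ has mean square $(1-R_B^2)^2/(N-1)$.

\end{document}
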